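\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Load Balancing in Loss Networks:\\ A Linear-Time Optimum and the Exact Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the loss network of Liu, Wang and Zheng, each of $n$ users at $m$ sources sends its packets either over its own direct link or, across a sidelink with loss probability $q$, over the direct link of another source. They compute a routing of maximum total traffic in $O(mn^2)$ time, prove that pure Nash equilibria exist for two sources, and give an instance-dependent bound on the price of anarchy. We improve these results. For a central planner, we compute an optimal routing with $O(m)$ operations, counting floors and square roots as unit operations, even if the service rates and sidelink losses depend on the receiving source. For selfish users, we show that a pure equilibrium exists for every $m$ and can be found at the same cost. In the original model with identical servers, we then determine the worst-case pure prices of anarchy and stability exactly, for every $m\ge2$ and $0<q<1$, where sources without users are allowed. The price of stability is $1+\max_{1\le h<m}q/(1+q/h+(1-q)h)$, with $h$ an integer. The price of anarchy is the larger of this number and $1/(1-q+q^2)$. Both have supremum $2-1/m$ over $q$.
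\end{abstract}

\section{Introduction}
A server without a buffer loses packets when it is congested. If several such servers feed one hub, a user at a crowded server may do better by relaying its flow to a quieter one, although the relay loses packets too. This raises two questions: how quickly a planner can find the best routing, and how much traffic is lost when the users decide for themselves.

Altman, Kuri and El-Azouzi \cite{altman} introduced a routing game with such losses, and Toure, Paturel and Altman \cite{toure} studied a symmetric version with unsplittable flows. Liu, Wang and Zheng \cite{liu} allowed $m$ sources with different numbers $n_1\ge\dots\ge n_m$ of users. In their model every user sends at rate $\phi$, every direct link serves at rate $\mu$, and every sidelink loses a packet with probability $q$. Their main theorem computes an optimal routing of the $n=\sum_i n_i$ users in $O(mn^2)$ time. They also characterize the pure Nash equilibria (NEs), prove that one exists when $m=2$, and bound the price of anarchy (PoA) \cite{kp} of an instance by
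\begin{equation}\label{eq:old}
1+\frac{n_1\mu}{z(n_1\phi+\mu)},\qquad z=\min\Big\{n_m,\ \frac{n}{4m}-(1-q)-\frac{q\mu}{\phi}\Big\}.
\end{equation}

These results leave room on both questions. An instance is described by $m+3$ numbers, yet the running time is quadratic in the number of users. The bound \eqref{eq:old} is informative in heavy traffic, but it needs $z>0$ and diverges as $z\to0$, so it does not identify the worst case. In this paper we remove the dependence on $n$ from the operation count and determine the worst case exactly.

\subsection{Our Contributions}
First, we compute an optimal routing with $O(m)$ operations (Theorem~\ref{thm:opt}). The operations are arithmetic, comparisons, floors and square roots. The bound matches the size of the output. It holds in a more general model, in which each source has its own service rate and its own loss probability, less than one, on incoming sidelinks.

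Second, in the same generality, a pure NE exists for every number of sources and can be computed with $O(m)$ operations (Theorem~\ref{thm:ne}).

Third, for the model of \cite{liu} with $m\ge2$ and $0<q<1$, we prove that the worst-case PoA and price of stability (PoS) of pure NEs are
\[
PoA(m,q)=1+\max\{\beta,\gamma\},\qquad PoS(m,q)=1+\gamma
\]
(Theorems~\ref{thm:poa} and~\ref{thm:pos}), where
\begin{equation}\label{eq:const}
\beta=\frac{q(1-q)}{1-q+q^2},\qquad
\gamma=\max_{h\in\{1,\dots,m-1\}}\gamma_h,\qquad
\gamma_h=\frac{h}{h+1}\cdot\frac{q}{q+(1-q)h}.
\end{equation}
The worst case is over all $\mu,\phi>0$ and all $n_i\ge0$. The term $\beta$ is the cost of relaying too much, and $\gamma$ is the cost of relaying too little. The supremum over $q$ is $2-1/m$. The upper bound on the PoA is the main technical part of the paper.

\subsection{Other related works}
\emph{Resource allocation.} We reduce the planner's problem to separable concave integer allocation. After this reduction, the general algorithm of Frederickson and Johnson \cite{fj} takes $O(m\log(2+n/m))$ time, without floors or roots. For general concave objectives, the dependence on $n$ cannot be removed in the comparison model \cite{hochbaum}. To remove it here we adapt the apportionment algorithm of Cheng and Eppstein \cite{ce}; see also \cite{rw}. Inverting a piecewise linear estimate of a rank function and then finishing by selection is their method. Our contribution on this side is the reduction, together with the observation that the transformed marginal gains of each link are interlaced with two arithmetic progressions.

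\emph{Equilibria and their efficiency.} The game is a singleton congestion game with resource-dependent weights and weight-scaled payoffs. Siialov, Suzdaltsev and Zhukov \cite{ssz} prove that such games have pure NEs on two resources under a monotonicity condition, and that they may have none on four resources. The game is also a valid utility game with monotone welfare, so Vetta's theorem \cite{vetta} bounds its PoA by $2$. Our value is strictly smaller for every $m$ and $q$. Anily and Haviv \cite{ah} study the PoA of a different loss system, in which one stream of customers is divided among heterogeneous servers.

\section{Model and Preliminaries}
There are $m\ge2$ sources $s_1,\dots,s_m$ and one destination. Source $s_i$ has a set $N_i$ of $n_i\ge0$ users, and $n=\sum_i n_i\ge1$. The $n_i$ need not be sorted. Each user generates a Poisson flow of rate $\phi>0$. The direct link from $s_i$ to the destination, called link $i$, has service rate $\mu_i>0$. A sidelink into $s_i$ loses each packet with probability $q_i\in[0,1)$. We write
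\[
a_i=\mu_i/\phi,\qquad r_i=1-q_i,\qquad x^+=\max\{x,0\}.
\]
The network is \emph{homogeneous} if $\mu_i=\mu$ and $q_i=q$ for all $i$. This is the model of \cite{liu}, apart from the trivial case $q=1$, where the only optimum and the only NE is that nobody relays.

\smallskip\textbf{Strategies.} All strategies are pure. A user of $N_i$ selects either link $i$, its direct path (DP), or a link $j\ne i$, an indirect path (IP). In a profile $\mathbf p$, link $i$ carries $u_i$ DP users and $v_i$ IP users. Its \emph{count} is $y_i=u_i+v_i$ and its \emph{load} is $x_i=u_i+r_iv_i$. Thus a DP user has \emph{weight} $1$, and an IP user on link $i$ has weight $r_i$.

\smallskip\textbf{Loss probability and payoff.} As in \cite{liu}, a packet that reaches link $i$ is delivered with probability $\mu_i/(\mu_i+\phi x_i)$. A user of weight $w$ on link $i$ therefore delivers traffic at rate $\mu_iw/(a_i+x_i)$. We call this rate its \emph{payoff}. Maximizing the payoff is the same as minimizing the loss probability.

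\smallskip\textbf{Total traffic.} The sum of all payoffs is
\[
TR(\mathbf p)=\sum_{i=1}^m f_i(x_i),\qquad f_i(x)=\frac{\mu_ix}{a_i+x}.
\]
Each $f_i$ is increasing and concave. We denote the maximum of $TR$ by $OPT$.

\smallskip\textbf{Nash equilibria.}
\begin{definition}
A profile is a NE if no user can strictly increase its payoff by moving alone to another link. The PoA and the PoS of an instance are the largest and the smallest value of $OPT/TR(\mathbf p)$ over its NEs $\mathbf p$. Their suprema over all homogeneous instances with $m$ sources and sidelink loss $q$ are $PoA(m,q)$ and $PoS(m,q)$.
\end{definition}

\section{Centralized Analysis}
We first express the optimum in terms of counts alone. Let $Y$ be the set of nonnegative integer vectors $y=(y_1,\dots,y_m)$ with sum $n$, and let
\[
g_i(\ell)=\min\{\ell,n_i\}+r_i(\ell-n_i)^+.
\]
A profile is \emph{canonical} if $u_i=\min\{y_i,n_i\}$ for every $i$. This is the structure identified in \cite[Lemma~1]{liu}.

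\begin{lemma}\label{lem:canon}
Every $y\in Y$ is the count vector of a canonical profile, which can be described in $O(m)$ operations. Its total traffic is $\sum_i f_i(g_i(y_i))$, and no profile with counts $y$ has more.
\end{lemma}
\begin{proof}
Any profile with counts $y$ has $u_i\le\min\{y_i,n_i\}$. Hence $x_i\le g_i(y_i)$, with equality in a canonical profile. The surpluses $(n_i-y_i)^+$ and the deficits $(y_j-n_j)^+$ have equal sums and occur at different sources. Scan the two lists, each time relaying as many users as possible from the current surplus to the current deficit. Every step exhausts an entry. This gives at most $m$ triples (origin, link, number of users) that describe a canonical profile.
\end{proof}

For $\ell\ge1$, let $w_i(\ell)=1$ if $\ell\le n_i$ and $w_i(\ell)=r_i$ otherwise. Put $\Lambda_i(\ell)=a_i+g_i(\ell)$, and define
\begin{equation}\label{eq:tables}
P_i(\ell)=\frac{\mu_iw_i(\ell)}{\Lambda_i(\ell)},\qquad
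\Delta_i(\ell)=f_i(g_i(\ell))-f_i(g_i(\ell-1))=\frac{a_iP_i(\ell)}{\Lambda_i(\ell-1)}.
\end{equation}
These are the payoff and the marginal contribution of the $\ell$-th user placed on link $i$. Both decrease strictly in $\ell$. For $C\in\{\Delta,P\}$, call $y\in Y$ \emph{$C$-greedy} if
\[
C_i(y_i)\ge C_j(y_j+1)\quad\text{for all $j$ and all $i$ with $y_i\ge1$}.
\]
Equivalently, the entries $C_i(\ell)$ with $\ell\le y_i$ are $n$ largest entries of the table $C$. Since $\sum_i f_i(g_i(y_i))=\sum_i\sum_{\ell\le y_i}\Delta_i(\ell)$, Lemma~\ref{lem:canon} shows that a canonical profile with $\Delta$-greedy counts is optimal.

To find the $n$ largest entries without listing them, we define a key $K_i(\ell)$ and an estimate $H_i(\ell)$. For $C=P$ let $K_i(\ell)=H_i(\ell)=1/P_i(\ell)$. For $C=\Delta$ let
\[
K_i(\ell)=\sqrt{\frac{\phi}{\Delta_i(\ell)}}=\frac{\sqrt{\Lambda_i(\ell-1)\Lambda_i(\ell)}}{a_i\sqrt{w_i(\ell)}},\qquad
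H_i(\ell)=\frac{\Lambda_i(\ell-1)}{a_i\sqrt{w_i(\ell)}}.
\]
In both cases a larger entry has a smaller key. Since $\Lambda_i$ increases and $w_i$ does not,
\begin{equation}\label{eq:sandwich}
H_i(\ell)\le K_i(\ell)\le H_i(\ell+1).
\end{equation}
Moreover, $H_i$ is an increasing arithmetic progression on $1\le\ell\le n_i$, and another on $\ell>n_i$. Let $b_i,b_i'$ be their first terms and $e_i,e_i'>0$ their steps, and set
\[
\nu_i(\theta)=\min\Big\{n_i,\Big(1+\frac{\theta-b_i}{e_i}\Big)^+\Big\}+\Big(1+\frac{\theta-b_i'}{e_i'}\Big)^+ ,
\]
where the first summand is $0$ if $n_i=0$.

\begin{lemma}\label{lem:rank}
The number $k_i(\theta)$ of indices $\ell$ with $K_i(\ell)\le\theta$ satisfies $\nu_i(\theta)-3<k_i(\theta)\le\nu_i(\theta)$.
\end{lemma}
\begin{proof}
The number of $\ell$ with $H_i(\ell)\le\theta$ is the sum of the floors of the two summands of $\nu_i(\theta)$. By \eqref{eq:sandwich}, $k_i(\theta)$ equals this number or is one less.
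\end{proof}

\noindent\textbf{Algorithm 1: Computing a $C$-greedy canonical profile.}
\begin{enumerate}
\item Find $\theta$ with $\sum_i\nu_i(\theta)=n$.
\item Set $y_i^0=(\lfloor\nu_i(\theta)\rfloor-2)^+$ for every $i$, and $R=n-\sum_i y_i^0$.
\item Select $R$ largest entries among $C_i(y_i^0+\ell)$, $1\le i\le m$, $1\le\ell\le R$. Let $y_i$ be $y_i^0$ plus the number of entries selected from link $i$.
\item Return the canonical profile with counts $y$, described as in Lemma~\ref{lem:canon}.
\end{enumerate}

For Step 3 we use the following result of \cite{fj}. Given $m$ sorted lists whose entries can be accessed in constant time, the $R$-th largest entry of their union can be found in $O(m+p\log(R/p))$ time, where $p=\min\{m,R\}$.

\begin{theorem}\label{thm:opt}
For arbitrary $\mu_i>0$ and $q_i\in[0,1)$, Algorithm 1 returns a canonical profile with $C$-greedy counts, using $O(m)$ arithmetic operations, comparisons, floors and square roots. For $C=\Delta$, this profile maximizes the total traffic. In a homogeneous network, one square root suffices.
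\end{theorem}
\begin{proof}
The function $\sum_i\nu_i$ is continuous, nondecreasing, zero for small $\theta$, and unbounded. So the required $\theta$ exists. By Lemma~\ref{lem:rank}, at most $n$ entries have key at most $\theta$. These entries are strictly larger than all others, so they belong to every choice of $n$ largest entries. The same lemma gives $y_i^0\le k_i(\theta)$. Thus the entries fixed in Step 2 belong to every such choice, and Step 3 completes one. Hence $y$ is $C$-greedy, which for $C=\Delta$ implies optimality.

For the cost of Step 1, write $\sum_i\nu_i$ as a linear combination of at most $3m$ hinges $(\theta-\tau)^+$. Maintain an interval that contains a solution. The hinges whose breakpoints $\tau$ are not in its interior are affine on it, and we store their sum as one affine function. Evaluate $\sum_i\nu_i$ at the median of the other breakpoints and shrink the interval accordingly. With linear-time median finding, a round takes time linear in the number of remaining hinges and at least halves that number. When none remains, we solve a linear equation. The total cost is $O(m)$.

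Since $y_i^0>\nu_i(\theta)-3$, we have $R<3m$. If $R>0$, the $R$-th largest entry in Step 3 is found in $O(m)$ time by \cite{fj}. We then scan each list down to this value and break ties arbitrarily. This takes $O(m+R)$ time, because the lists are strictly decreasing. Steps 2 and 4 take $O(m)$ time. Step 3 compares the entries \eqref{eq:tables} themselves, so the only roots needed are the numbers $\sqrt{r_i}$.
\end{proof}

\section{Decentralized Analysis}
\subsection{Existence of NEs}
Replacing marginal contributions by payoffs turns the optimum into an equilibrium.

\begin{theorem}\label{thm:ne}
For arbitrary $m$, $\mu_i>0$ and $q_i\in[0,1)$, every canonical profile with $P$-greedy counts is a NE. In particular, a NE exists and can be computed with $O(m)$ operations.
\end{theorem}
\begin{proof}
A user on link $i$ has weight at least $w_i(y_i)$, so its payoff is at least $P_i(y_i)$. Suppose that it moves to a link $j\ne i$. Its new weight $w$ is at most $w_j(y_j+1)$. Indeed, this bound equals $1$ if $y_j<n_j$, and otherwise all users of $N_j$ are already on link $j$, so $w=r_j$. The new payoff $\mu_jw/(\Lambda_j(y_j)+w)$ is increasing in $w$. It is therefore at most $P_j(y_j+1)\le P_i(y_i)$. The last claim follows from Theorem~\ref{thm:opt} with $C=P$.
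\end{proof}

\subsection{Price of Anarchy}
From now on the network is homogeneous and $0<q<1$. We choose the time unit so that $\mu=1$, and write
\[
r=1-q,\qquad a=\mu/\phi,\qquad f(x)=\frac{x}{a+x},\qquad M=m-1,\qquad \kappa=\frac{\beta}{q}=\frac{r}{r+q^2}.
\]
We often use the identities $r+q^2=q+r^2=1-qr$ and
\[
f(x+s)-f(x)=\frac{as}{(a+x)(a+x+s)}.
\]

Fix a NE $\mathbf p$ with data $u_i,v_i,y_i,x_i$. Put $L_i=a+x_i$, $x_*=\min_i x_i$ and $c=a+x_*$. Let $W_{DP}$ and $W_{IP}$ be the total payoffs of its DP users and of its IP users. Our aim is the inequality
\begin{equation}\label{eq:goal}
OPT-TR(\mathbf p)\le\gamma W_{DP}+\beta W_{IP}.
\end{equation}
We begin with the equilibrium conditions, essentially those of \cite[Theorem~2]{liu}, and one consequence.

\begin{lemma}\label{lem:ne}
The following hold for every $i$.
\begin{itemize}
\item[(i)] If $u_i>0$, then $rL_i\le c+r$.
\item[(ii)] If $v_i>0$, then $L_i\le c+r$.
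\item[(iii)] If $u_i<n_i$, then every IP user of $N_i$ has payoff at least $1/(L_i+1)$, and $c\le r(L_i+1)$.
\item[(iv)] If $u_i<n_i$, then $f(x_i+q)-f(x_i)\le\beta/(L_i+1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (i) and (ii) are trivial if $L_i=c$. Otherwise a user on link $i$ can move to a least loaded link and obtain at least $r/(c+r)$. Its current payoff is $1/L_i$ on DP and $r/L_i$ on IP, which gives both parts.

If a user of $N_i$ is on link $j\ne i$, comparison with its DP gives $r/L_j\ge1/(L_i+1)$. This proves (iii), since $L_j\ge c$.

As $L_j\ge a+r$, the same comparison gives $a\le rL_i$. Hence $x_i>0$, and so $x_i\ge r$. With $L=L_i$, part (iv) says that
\[
Q:=\frac{a(L+1)}{L(L+q)}\le\kappa .
\]
If $L\le r/q$, we use $a\le L-r$ to obtain
\[
Q\le1-\frac{r}{L(L+q)}\le1-\frac{q^2}{r+q^2}=\kappa.
\]
If $L\ge r/q$, we use $a\le rL$ to obtain $Q\le r(L+1)/(L+q)$. This bound decreases in $L$ and equals $\kappa$ at $L=r/q$.
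\end{proof}

Now fix a canonical optimal profile with data $\hat u_i,\hat y_i,\hat x_i$, and define
\[
S=\{i:\hat y_i<y_i\},\qquad d_i=|\hat y_i-y_i|,\qquad t_i=(\hat u_i-u_i)^+ .
\]
In passing from the NE to the optimum, the links of $S$ lose users, and a net number $t_i$ of users of $N_i$ return to their DP. Since $x_i=ry_i+qu_i$ in every profile,
\begin{equation}\label{eq:xhat}
\hat x_i\le x_i+r(\hat y_i-y_i)+qt_i.
\end{equation}
Let $\Pi_i$ be the total payoff in $\mathbf p$ of the IP users of $N_i$, so that $\sum_i\Pi_i=W_{IP}$. Define
\[
J=\{i: v_i=0,\ rL_i\ge c\},\qquad
\varepsilon_i=\begin{cases}0,& i\in J,\\ \beta t_i/(L_i+1),& i\notin J.\end{cases}
\]
Because $t_i\le n_i-u_i$, Lemma~\ref{lem:ne}(iii) gives
\begin{equation}\label{eq:charge}
\varepsilon_i\le\beta\Pi_i.
\end{equation}
Finally, let
\[
\lambda=f(x_*+r)-f(x_*),\qquad G(d)=\frac{ard}{c\,(c+r\max\{1,d/M\})}\le\lambda d,
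\]
and for $i\in S$ let $E_i=f(\hat x_i)-f(x_i)+G(d_i)$. The next lemma assigns the gain from relocating users to the links that release them.

\begin{lemma}\label{lem:split}
$OPT-TR(\mathbf p)\le\sum_{i\notin S}\varepsilon_i+\sum_{i\in S}E_i$.
\end{lemma}
\begin{proof}
Let $\psi(d)=f(x_*+rd)-f(x_*)=ard/(c(c+rd))$. We claim that
\[
f(\hat x_i)-f(x_i)\le\psi(d_i)+\varepsilon_i\qquad\text{for all } i\notin S.
\]
By \eqref{eq:xhat} and concavity, the left side is at most $\psi(d_i)+t_i[f(x_i+q)-f(x_i)]$. Since $t_i>0$ implies $u_i<n_i$, Lemma~\ref{lem:ne}(iv) proves the claim for $i\notin J$. For $i\in J$ we have $\hat x_i\le\hat y_i=x_i+d_i$ and $L_i\ge c/r$. So the left side is at most $ad_i/(L_i(L_i+d_i))\le r\psi(d_i)$, and the claim holds again.

Let $D=\sum_{i\notin S}d_i=\sum_{i\in S}d_i$. If $D=0$ we are done. Otherwise at most $M$ links lie outside $S$. The function $\psi$ is concave with $\psi(0)=0$, and the $d_i$ are integers. Hence
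\[
\sum_{i\notin S}\psi(d_i)\le\min\{D\psi(1),\,M\psi(D/M)\}=G(D)\le\sum_{i\in S}G(d_i),
\]
where the last step holds because $G(d)/d$ is nonincreasing. Summing over all links proves the lemma.
\end{proof}

We bound $E_i$ first for links that carry only DP users in the NE.

\begin{lemma}\label{lem:dp}
If $i\in S$ and $v_i=0$, then $E_i\le\gamma f(x_i)$.
\end{lemma}
\begin{proof}
Write $k=u_i=x_i$, $j=\hat y_i$, $d=k-j$ and $\delta=\max\{1,d/M\}\in[1,k]$. As $j<k\le n_i$, we have $\hat x_i=j$. Therefore
\[
\frac{E_i}{f(k)}=\frac dk\,B,\qquad B=\frac{ar(a+k)}{c(c+r\delta)}-\frac{a}{a+j}.
\]
We know that $c\ge a$, and Lemma~\ref{lem:ne}(i) gives $c\ge r(a+k-1)$. So the first term of $B$ is at most $1$, and $B\le0$ if $j=0$. Assume $j\ge1$, and set
\[
a_0=\frac{r(k-1)}{q},\qquad
B_0=\frac{r(a_0+k)}{a_0+r\delta}-\frac{a_0}{a_0+j}
=\frac{qj}{qj+r(k-1)}-\frac{q(\delta-1)}{k-1+q\delta}.
\]

We first show that $B\le B_0^+$. If $a\ge a_0$, then $c\ge a$ gives
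\[
B\le\frac{r(a+k)}{a+r\delta}-\frac{a}{a+j}.
\]
The right side is nonincreasing in $a$, because $k\ge r\delta$, so it is at most $B_0$. If $a\le a_0$, then $c\ge r(a+k-1)$ gives
\[
B\le\frac{a}{r(a+k-1)}\left[\frac{a+k}{a+k-1+\delta}-\frac{r(a+k-1)}{a+j}\right].
\]
The factor in front is at most $1$ for $a\le a_0$. The bracket is nondecreasing in $a$, because $\delta\ge1$ and $k-1\ge j$. It equals $B_0$ at $a=a_0$, where $r(a_0+k-1)=a_0$. Thus $B\le B_0^+$ in both cases.

It remains to show that $(d/k)B_0\le\gamma$. Let $h=\lceil d/j\rceil=\lfloor(k-1)/j\rfloor\ge1$. Then
\[
\frac dk\le\frac{h}{h+1},\qquad \frac{qj}{qj+r(k-1)}\le\frac{q}{q+rh}.
\]

\textbf{Case 1.} If $h\le M$, these two bounds give $(d/k)B_0\le\gamma_h$.

\textbf{Case 2.} If $h>M$, then $d>M$ and $\delta=d/M$. Using $q+rh\ge q+rM\ge1$ and $q\delta\le\delta$, we obtain
\[
B_0\le\frac{q}{q+rM}\Big(1-\frac{\delta-1}{k-1+\delta}\Big)=\frac{q}{q+rM}\cdot\frac{k}{k-1+\delta}.
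\]
Since $k-1\ge d$, it follows that
\[
\frac dk\,B_0\le\frac{q}{q+rM}\cdot\frac{d}{d+d/M}=\gamma_M.\qedhere
\]
\end{proof}

Next we consider the links of $S$ that carry IP users. Call $i\in S$ \emph{exceptional} if $x_*=r$ and $(u_i,v_i,t_i,d_i)=(0,2,1,1)$.

\begin{lemma}\label{lem:ip}
Let $i\in S$ and $v_i>0$. If $i$ is not exceptional, then $E_i\le\varepsilon_i$. If $i$ is exceptional, then $E_i\le f(1)-f(r)$.
\end{lemma}
\begin{proof}
We drop the index $i$. As $v>0$, we have $\varepsilon=q\kappa t/(L+1)$. Put $z=x-r\ge0$ and $b=a+z=L-r$. Lemma~\ref{lem:ne}(ii) gives $z\le x_*$, so $\lambda\le f(x)-f(z)\le rf'(z)$. By \eqref{eq:xhat}, $\hat x\le z-r(d-1)+qt$. Using $G(d)\le\lambda d$ and then the tangent to $f$ at $z$, we get
\begin{equation}\label{eq:tangent}
E\le f(\hat x)-f(z)+(d-1)\lambda\le qtf'(z)=\frac{aqt}{b^2}.
\end{equation}
This settles $t=0$.

Let $t\ge1$. From $u+t=\hat u\le\hat y=u+v-d$ we get $v\ge t+d\ge2$. Also $u<n_i$, so Lemma~\ref{lem:ne}(iii) gives $b\le c\le r(b+r+1)$. Hence
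\begin{equation}\label{eq:b}
b\le r(1+r)/q.
\end{equation}

\textbf{Case 1.} $z\ge\kappa(1+r)$. Let $\sigma=(1+r)/b$, so that $\sigma\ge q/r$ by \eqref{eq:b}. Using $1-\kappa=\kappa q^2/r$, we have
\[
\frac{a(L+1)}{b^2}=\Big(1-\frac zb\Big)(1+\sigma)\le(1-\kappa\sigma)(1+\sigma)
=\kappa-\kappa\Big(\sigma-\frac qr\Big)(\sigma+q)\le\kappa.
\]
Together with \eqref{eq:tangent}, this gives $E\le\varepsilon$.

The threshold $\kappa(1+r)=r(1+r)/(1-qr)$ is less than both $1+r$ and $3r$. It is at most $2r$ when $r\le1/2$. Since $z=u+r(v-1)$ and $v\ge2$, only the following two cases remain.

\textbf{Case 2.} $u=0$, $v=3$ and $r>1/2$. Here $z=2r$, and we claim that
\[
E\le t\,[f(2r+q)-f(2r)]=\frac{aqt}{b(b+q)}.
\]
For $d=1$ this follows from the first inequality of \eqref{eq:tangent} and concavity. For $d=2$ we have $t=1$ and $\hat x=1$. Since $x_*\ge2r>1$, we have $\lambda\le f(1+r)-f(1)$. So \eqref{eq:tangent} gives $E\le f(1+r)-f(2r)$, which is the claim because $1+r=2r+q$. Now $a(L+1)=(b-2r)(b+1+r)=b(b+q)-2r(1+r)$. Applying \eqref{eq:b} twice,
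\[
\frac{a(L+1)}{b(b+q)}\le1-\frac{2q}{b+q}\le1-\frac{2q^2}{r+r^2+q^2}\le1-\frac{q^2}{r+q^2}=\kappa.
\]
Hence $E\le\varepsilon$.

\textbf{Case 3.} $u=0$ and $v=2$. Then $t=d=1$ and $\hat x=1$, so $E\le f(1)-f(2r)+\lambda$. The number $x_*$ is a load in $[r,2r]$, so it equals $r$, $1$ or $2r$.

If $x_*=r$, the link is exceptional and $E\le f(1)-f(r)$. If $x_*=2r$, then $L=c\le r(L+1)$, so $2r<L\le r/q$. This forces $q<1/2$ and $x_*>1$. Thus $x_*\ge1$ whenever the link is not exceptional. Then $\lambda\le f(1+r)-f(1)$, and Lemma~\ref{lem:ne}(iv) yields
\[
E\le f(1+r)-f(2r)=f(x+q)-f(x)\le\varepsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:main}
Every NE satisfies \eqref{eq:goal}. If $t_i=0$ for all $i$, then $OPT-TR(\mathbf p)\le\gamma W_{DP}$.
\end{lemma}
\begin{proof}
Let $X$ be the set of exceptional links. It is disjoint from $J$. Lemmas~\ref{lem:split}--\ref{lem:ip} give
\begin{equation}\label{eq:sum}
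OPT-TR(\mathbf p)\le\gamma W_{DP}+\sum_{i\notin J\cup X}\varepsilon_i+|X|\,\big(f(1)-f(r)\big).
\end{equation}
If all $t_i$ vanish, then $X=\emptyset$ and all $\varepsilon_i$ vanish, which proves the second statement. Whenever $X=\emptyset$, \eqref{eq:goal} follows from \eqref{eq:sum} and \eqref{eq:charge}.

Suppose that $X\ne\emptyset$. Then $x_*=r$ and $c=a+r$. By Lemma~\ref{lem:ne}(ii), every link with $v_i>0$ has load at most $2r$, and so has $u_i=0$ and $v_i\le2$. Lemma~\ref{lem:ne}(iii), applied to an exceptional link, gives $a+r\le r(a+2r+1)$, that is, $qa\le2r^2$. We also use the fact that, for $y\ge1$,
\begin{equation}\label{eq:ratio}
\frac{f(y)}{f(ry)}-1=\frac{qa}{r(a+y)}\le\frac{qa}{r(a+1)},
\end{equation}
where the right side increases with $a$.

\textbf{Case 1.} $qa\le r^2$. No link is empty. If $v_i=0$, then Lemma~\ref{lem:ne}(i) gives $u_i\le2+qa/r<3$. Hence $y_i\in\{1,2\}$ for all $i$. By concavity, such a balanced vector maximizes $\sum_i f(y_i)$ over $Y$, so
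\[
OPT\le\sum_i f(\hat y_i)\le\sum_i f(y_i).
\]
A link with $v_i=0$ has $f(y_i)=f(x_i)$. A link with $v_i>0$ has $x_i=ry_i$, and \eqref{eq:ratio} with $a\le r^2/q$ gives $f(y_i)\le(1+\beta)f(x_i)$. Thus $OPT\le W_{DP}+(1+\beta)W_{IP}$.

\textbf{Case 2.} $r^2<qa\le2r^2$. Suppose that a user of $N_j$ is on a link with two IP users. Its payoff is $r/(a+2r)$, so Lemma~\ref{lem:ne}(iii) gives $rL_j\ge a+r=c$. Hence $x_j\ge1+qa/r>2r$, which forces $v_j=0$. So $j\in J$.

This has two consequences. First, all users on exceptional links come from sources in $J$, so $\sum_{j\in J}\Pi_j\ge|X|f(2r)\ge|X|f(r)$. Second, each $i\in X$ has an IP user in $N_i$, and $i\notin J$. That user is therefore alone on its link, so $\Pi_i\ge f(r)$. By \eqref{eq:ratio} with $a\le2r^2/q$,
\[
f(1)-f(r)\le\frac{2qr}{q+2r^2}\,f(r)\le2\beta f(r).
\]
So the last term of \eqref{eq:sum} is at most $\beta\sum_{i\in J\cup X}\Pi_i$. With \eqref{eq:charge}, this proves \eqref{eq:goal}.
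\end{proof}

Two families of instances show that neither constant can be reduced. The first is a cyclic version of the all-IP equilibrium in \cite[Corollary~3]{liu}; harmful relaying of this kind also appears in \cite{altman,toure}.

\begin{theorem}\label{thm:poa}
For homogeneous networks with $m\ge2$ and $0<q<1$,
\[
PoA(m,q)=1+\max\{\beta,\gamma\}
=\max\Big\{\frac1{1-q+q^2},\ 1+\max_{h\in\{1,\dots,m-1\}}\frac{q}{1+q/h+(1-q)h}\Big\}.
\]
\end{theorem}
\begin{proof}
The two expressions agree by \eqref{eq:const}. The upper bound follows from Lemma~\ref{lem:main}, because $TR(\mathbf p)=W_{DP}+W_{IP}$.

To attain $1+\beta$, take $n_i=1$ for all $i$ and $a=r^2/q$. Send the user of $s_i$ to link $i+1$, cyclically. Its payoff is $r/(a+r)=q$. Its DP would give $1/(a+r+1)=q$, and any other IP would give $r/(a+2r)<q$. So this profile is a NE. Comparing it with the all-DP profile gives the ratio $f(1)/f(r)=1+\beta$.

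To attain $1+\gamma_h$ for $1\le h\le M$, take $n_1=h+1$, $n_i=0$ for $i>1$, and $a=rh/q$. Then $1/(a+h+1)=r/(a+r)$, so the all-DP profile is a NE. Keeping one user on link $1$ and sending the others to $h$ different links gives the ratio
\begin{equation}\label{eq:star}
\frac{f(1)+hf(r)}{f(h+1)}=1+\frac{h}{(h+1)(a+1)}=1+\gamma_h.
\end{equation}
This completes the lower bound.
\end{proof}

\subsection{Price of Stability}
The equilibrium computed by Algorithm 1 never pays the term $\beta$. Its worst-case guarantee is the best that any rule for selecting a NE can have.

\begin{theorem}\label{thm:pos}
For homogeneous networks with $m\ge2$ and $0<q<1$, we have $PoS(m,q)=1+\gamma$. Moreover, the NE $\mathbf p$ returned by Algorithm 1 with $C=P$ satisfies $OPT\le(1+\gamma)TR(\mathbf p)$.
\end{theorem}
\begin{proof}
Let $y$ be the counts of $\mathbf p$. Among the canonical optimal profiles, choose one that minimizes $\sum_i|\hat y_i-y_i|$. Suppose that $t_i>0$ for some $i$. Both profiles are canonical, so $y_i<n_i$ and $\hat y_i>y_i$. Choose $j$ with $\hat y_j<y_j$, and let $w=w_j(y_j)$. Since $y$ is $P$-greedy,
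\[
\frac{w}{\Lambda_j(y_j-1)+w}=P_j(y_j)\ge P_i(y_i+1)=\frac1{\Lambda_i(y_i)+1}.
\]
Hence $\Lambda_j(y_j-1)\le w\Lambda_i(y_i)\le\Lambda_i(y_i)$. By \eqref{eq:tables} and monotonicity,
\[
\Delta_j(\hat y_j+1)\ge\Delta_j(y_j)\ge\Delta_i(y_i+1)\ge\Delta_i(\hat y_i).
\]
So moving one unit of $\hat y$ from $i$ to $j$ preserves optimality and reduces the distance to $y$, a contradiction. Thus all $t_i$ vanish, and Lemma~\ref{lem:main} gives the upper bound.

For the lower bound, take the second instance in the proof of Theorem~\ref{thm:poa}, but with $a>rh/q$. Then $1/(a+h+1)>r/(a+r)$, so the DP is strictly dominant and the NE is unique. Letting $a$ decrease to $rh/q$, we obtain $PoS(m,q)\ge1+\gamma_h$ from \eqref{eq:star} by continuity.
\end{proof}

\begin{corollary}\label{cor:sup}
For $m\ge2$, the suprema of $PoA(m,q)$ and $PoS(m,q)$ over $0<q<1$ both equal $2-1/m$. For the PoA this remains true if the $n_i$ must be positive and distinct.
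\end{corollary}
\begin{proof}
We have $\beta\le1/3$ and $\gamma_h<h/(h+1)\le1-1/m$, while $\gamma_M\to1-1/m$ as $q\to1$.

For the last claim, let $k$ be a large integer. Take $a=k$, $r=k^{-2}$, $n_1=k^3$, and $n_i=m-i+1$ for $i\ge2$. The all-DP profile is a NE, because $r(a+n_i)\le k+1/k\le a+1$ for all $i$. Its total traffic tends to $1$ as $k\to\infty$. Relaying $\lfloor(k^3-k^2)/M\rfloor$ users from $s_1$ to each other source gives a total traffic that tends to $1+M/m$.
\end{proof}

\section{A Particular Case: Two Sources}
For two sources only $\gamma_1=q/2$ appears. Unless the sidelinks are very lossy, two sources are already the worst case.

\begin{corollary}\label{cor:two}
For $0<q<1$, we have $PoS(2,q)=1+q/2$ and
\[
PoA(2,q)=\begin{cases}1/(1-q+q^2),& q\le(\sqrt5-1)/2,\\ 1+q/2,& q\ge(\sqrt5-1)/2.\end{cases}
\]
If $q\le2/3$, the same formulas hold for every $m\ge2$, and $PoA(m,q)\le4/3$.
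\end{corollary}
\begin{proof}
The inequality $\beta\ge q/2$ is equivalent to $q^2+q\le1$. Since $q/\gamma_h=1+q/h+rh$, we have $\gamma_{h+1}>\gamma_h$ exactly when $q>rh(h+1)$. For $q\le2/3$ this never happens, so $\gamma=q/2\le1/3$. Finally, $\beta\le1/3$ for all $q$.
\end{proof}

\section{Numerical Values}
The table evaluates the formulas of Theorems~\ref{thm:poa} and~\ref{thm:pos}, rounded to three decimals.

\begin{center}
\begin{tabular}{lccccccc}
\toprule
$q$ & 0.1 & 0.3 & 0.5 & 0.6 & 0.7 & 0.9 & 0.99\\
\midrule
$PoA(2,q)$ & 1.099 & 1.266 & 1.333 & 1.316 & 1.350 & 1.450 & 1.495\\
$PoA(3,q)$ & 1.099 & 1.266 & 1.333 & 1.316 & 1.359 & 1.545 & 1.653\\
$PoA(10,q)$ & 1.099 & 1.266 & 1.333 & 1.316 & 1.359 & 1.563 & 1.825\\
$PoS(10,q)$ & 1.050 & 1.150 & 1.250 & 1.300 & 1.359 & 1.563 & 1.825\\
\bottomrule
\end{tabular}
\end{center}

The worst-case PoA is not monotone in $q$. It has a local maximum of $4/3$ at $q=1/2$ and a local minimum at $q=(\sqrt5-1)/2$, beyond which it coincides with the PoS. The two-source experiments of \cite{liu} found ratios below $1.08$. Corollary~\ref{cor:two} shows that other two-source instances come arbitrarily close to $3/2$.

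\section{Conclusion}
One selection procedure computes both an optimal routing and a pure NE with $O(m)$ operations, whatever the number of users. In homogeneous networks, the traffic lost at a pure NE is at most $\gamma$ times its directly delivered traffic plus $\beta$ times its delivered relayed traffic. Both constants are sharp, and they give the exact worst-case prices of anarchy and stability.

The efficiency formulas are proved only for pure NEs of homogeneous networks. Their analogues for mixed equilibria and for heterogeneous servers are not determined here. It would also be interesting to know whether pure NEs exist when the sidelink loss depends on both of its endpoints.

\end{document}
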